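# The Exact Price of Universal Optimality in Additive Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Geng, Ding, Guo and Kumar found the best symmetric monotone noise for $(0,\delta)$-differential privacy under a fixed cost function. We determine how far this can be strengthened to one mechanism that serves all priors and costs. Among mechanisms that see the dataset only through the query value, we seek the least $\delta'$ for which a single $(0,\delta')$-private mechanism is as useful to every user as every $(0,\delta)$-private mechanism.

For integer-valued queries with sensitivity one, we find the exact answer for every $\delta$. For $\delta=1/n$ it is $\delta(1+\frac12+\dots+\frac1n)$. It is attained by uniform noise of a random, published width, which simulates every $(0,\delta)$-private mechanism exactly on every finite range. Symmetric monotone noise requires $\delta'\ge 2\sqrt\delta-3\delta$.

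For real-valued queries, no $\delta'<1$ suffices. If costs must be monotone in the error, the answer becomes exactly $\min\{2\delta,1\}$.

## 1 Introduction

Differential privacy (Dwork et al., 2006a,b) requires that one record have little influence on the output distribution of a mechanism. Its additive form, $(0,\delta)$-differential privacy, bounds this influence by $\delta$ in total variation.

Geng and Viswanath (2016) showed that discrete uniform noise minimizes the $\ell^1$ and $\ell^2$ costs for integer-valued queries with sensitivity one. Geng et al. (2019) treated real-valued queries. Among symmetric monotone noise distributions, their optimum is a uniform distribution together with a mass at the origin, and the size of this mass depends on the cost. Later, Selvi et al. (2023) optimized $(\epsilon,\delta)$-private noise numerically for a given cost. Awan and Ramasethu (2023) compared additive noises by stochastic dominance of their magnitudes.

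A published statistic, however, has many users with different priors and costs. Under $\epsilon$-differential privacy, Ghosh et al. (2009) showed that the geometric mechanism for a count is optimal, after post-processing, for all Bayesian users with monotone costs. Gupte and Sundararajan (2010) proved the minimax analogue. Such universal optimality fails for sum queries (Brenner and Nissim, 2010), and it fails for unrestricted costs once there are more than two inputs (Fernandes et al., 2022). Brenner and Nissim proposed studying approximate versions. A recent preprint (arXiv:2612.08562) studies the fraction of the value of information that one $\epsilon$-private channel can guarantee to all users.

For two inputs, Kairouz et al. (2015) gave one $(\epsilon,\delta)$-private mechanism that simulates all others. We are not aware of an earlier determination of the privacy needed to simulate all $(0,\delta)$-private mechanisms for a count.

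### 1.1 Our Contributions

Call a mechanism *$\delta$-universal* if every user does at least as well with it as with any $(0,\delta)$-private mechanism. The competitor may be tailored to the user and need not add noise. The *price* of universality is the infimum of those $\delta'$ for which a $(0,\delta')$-private $\delta$-universal mechanism exists. As in Ghosh et al. (2009), all mechanisms depend on the dataset only through the query value.

Our main result is that, for range $\mathbb Z$ and sensitivity one, the price is exactly
$$
h(\delta)=\delta H_n+\frac{1-n\delta}{n+1},\qquad n=\lfloor 1/\delta\rfloor,\quad H_n=\sum_{j=1}^n\frac1j .
$$
Thus $h(\delta)\sim\delta\ln(1/\delta)$ as $\delta\to0$. If the privacy level must remain $\delta$, the largest fraction of the optimal gain that can be guaranteed to all users is exactly $\delta/h(\delta)$. The main step is a simulation based on the move-to-front rule.

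We also prove the following.

- For range $\mathbb Z$, integer sensitivity $\Delta\ge2$ and $\delta\le\Delta^{-3}$, the price is $\Theta(\Delta\delta\log(1/\delta))$.
- For range $\mathbb R$, the price is $1$.
- For range $\mathbb R$ and monotone costs, the price is $\min\{2\delta,1\}$. When $\delta<1/2$, it is attained by a noise distribution of Geng et al. (2019), provided one also publishes whether the noise was zero.
- For range $\mathbb Z$ and sensitivity one, symmetric monotone noise can be $\delta$-universal only if $\delta'\ge2\sqrt\delta-3\delta$. Our optimal mechanism also adds noise, so the monotonicity assumption is polynomially costly for universal optimality.

### 1.2 Organization

Section 2 sets up the problem, and Section 3 proves the main result. Section 4 treats larger sensitivities and real-valued queries. Section 5 compares the optimum with monotone noise.

## 2 Problem Formulation

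This section defines the mechanisms, the users and the quantity to be minimized. Throughout, $0<\delta<1$ and $[N]=\{1,\dots,N\}$.

### 2.1 Background on Differential Privacy

Consider a query with range $\mathcal T\in\{\mathbb Z,\mathbb R\}$ and sensitivity $\Delta$. A *mechanism* $\mathcal K$ assigns to each $t\in\mathcal T$ a probability measure $\mathcal K_t$ on a common output space. Write $\|P-Q\|=\sup_E|P(E)-Q(E)|$. As in Geng et al. (2019), $\mathcal K$ is *$(0,\delta)$-private* if
$$
\|\mathcal K_s-\mathcal K_t\|\le\delta\qquad\text{whenever }|s-t|\le\Delta .
$$

A *remap* is a randomized function of the output. A mechanism $\mathcal U$ *simulates* $\mathcal K$ on $T\subseteq\mathcal T$ if one remap turns $\mathcal U_t$ into $\mathcal K_t$ for all $t\in T$. This is the order of Blackwell (1953).

### 2.2 Utility Model

A *user* has a finitely supported prior on $\mathcal T$, a space of actions, and a measurable cost $\mathcal L(t,a)\in[0,\infty)$. Let $V(\mathcal K)$ be the infimum of the user's expected cost over all remaps from outputs to actions. Let $V_0$ be the corresponding infimum with no observation. The user's *gain* is
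$$
G(\mathcal K)=V_0-V(\mathcal K).
$$
If $\mathcal U$ simulates $\mathcal K$ on the support of the prior, then $G(\mathcal U)\ge G(\mathcal K)$.

A user is *monotone* if the action space is $\mathbb R$ and $\mathcal L(t,\cdot)$ is nonincreasing on $(-\infty,t]$ and nondecreasing on $[t,\infty)$. This covers the $\ell^p$ costs. General users may also report intervals or decline to answer.

### 2.3 Optimization Problem

For $0<\rho\le1$, call $\mathcal U$ *$(\delta,\rho)$-universal* if
$$
G(\mathcal U)\ge\rho\,G(\mathcal K)
$$
for every user and every $(0,\delta)$-private $\mathcal K$. For $\rho=1$ we say *$\delta$-universal*. We minimize $\delta'$ over all $(0,\delta')$-private mechanisms with this property.

## 3 Main Result

In this section we solve the problem for $\mathcal T=\mathbb Z$ and $\Delta=1$. The first two lemmas hold for any range and sensitivity.

A *set mechanism* on a finite set $T$ consists of weights $u(S)\ge0$ on the nonempty subsets of $T$, with $\sum_{S\ni t}u(S)=1$ for every $t\in T$. On input $t$, it outputs each $S\ni t$ with probability $u(S)$. The next lemma is the standard layer-cake decomposition.

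**Lemma 1.** *For every mechanism $\mathcal K$ and finite $T\subseteq\mathcal T$, there is a set mechanism $u$ that simulates $\mathcal K$ on $T$ and satisfies*
$$
\sum_{S:\ s\in S,\ t\notin S}u(S)=\|\mathcal K_s-\mathcal K_t\|\qquad(s,t\in T).\tag{1}
$$

*Proof.* Let $g_t$ be the density of $\mathcal K_t$ with respect to $\mu=\sum_{t\in T}\mathcal K_t$. On input $t$, draw $z\sim\mathcal K_t$ and then $y$ uniformly from $(0,g_t(z))$. The law of $(z,y)$ is $\nu=\mu\times\mathrm{Leb}$ restricted to $\{0<y<g_t(z)\}$. Output
$$
S=\{s\in T:y<g_s(z)\}.
$$
This is the set mechanism in which $u(S)$ is the $\nu$-measure of the pairs $(z,y)$, $y>0$, that produce $S$.

Given $S$, the law of $(z,y)$ does not depend on the input, so a remap can resample $z$. The left side of (1) equals $\int(g_s-g_t)_+\,d\mu$, which is the right side. ∎

We call $u$ the *refinement* of $\mathcal K$ on $T$. We also write
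$$
\Sigma=\{s\in T:g_s(z)>0\}
$$
for the set of inputs consistent with the output. By construction, $S\subseteq\Sigma$.

Probabilities involving $S$ or $\Sigma$ refer to a uniformly random input in $T$. In particular, a set $S$ has probability $u(S)|S|/|T|$.

**Lemma 2.** *Let $\mathcal A$ be a family of subsets of a finite set $T$. Suppose that some $(0,\delta)$-private mechanism, on each input $t\in T$, names a member of $\mathcal A$ containing $t$ with probability $p$ and otherwise abstains. Then every $(\delta,\rho)$-universal mechanism satisfies*
$$
\Pr[\Sigma\subseteq A\text{ for some }A\in\mathcal A]\ge\rho p .
$$
*The same bound holds with $S$ in place of $\Sigma$.*

*Proof.* We may assume $T\notin\mathcal A$. Consider a user with the uniform prior on $T$, who either names a member of $\mathcal A$ or abstains. Naming a set that contains $t$ costs $0$, abstaining costs $1$, and naming any other set costs $C\ge|T|$. Then $V_0=1$, and the given mechanism has gain at least $p$.

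The universal mechanism, with densities $g_t$, has gain
$$
\frac1{|T|}\int\max\Big\{0,\ \max_{A\in\mathcal A}\Big(\sum_{t\in A}g_t-(C-1)\sum_{t\in T\setminus A}g_t\Big)\Big\}\,d\mu\ \ge\ \rho p .
$$
As $C\to\infty$, the integrand decreases to $\sum_tg_t$ where $\Sigma$ lies in a member of $\mathcal A$, and to zero elsewhere. Dominated convergence gives the bound for $\Sigma$. The bound for $S$ follows from $S\subseteq\Sigma$. ∎

A *window* is a nonempty finite interval of integers. A partition of $[N]$ into intervals has a *cut* at $v\in[N-1]$ if it separates $v$ from $v+1$. The next lemma refines any $k$ partitions with disjoint cuts so that the expected number of copies of each window does not depend on the partitions.

**Lemma 3.** *Let $\Pi_1,\dots,\Pi_k$ be partitions of $[N]$ into intervals, no two of which share a cut. There are random families $\Gamma_1,\dots,\Gamma_k$ of windows meeting $[N]$ such that:*

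1. *the windows in $\Gamma_c$ are disjoint and cover $[N]$;*
2. *for each $J\in\Gamma_c$, the set $J\cap[N]$ lies in one block of $\Pi_c$;*
3. *for every window $J$ meeting $[N]$,*
$$
\sum_{c=1}^k\Pr[J\in\Gamma_c]=\begin{cases}1/|J|,&|J|\le k,\\0,&|J|>k.\end{cases}
$$

*Proof.* Give $v$ the color $\chi(v)=c$ if $\Pi_c$ has a cut at $v$. Give all other positive integers arbitrary colors in $[k]$.

We scan $v=1,\dots,N+k-1$ while keeping an ordered list of the colors. The initial order is arbitrary. After step $v$, the color $\chi(v)$ moves to the front. The evolution of the list is deterministic.

At the start of step $v$, each color has one open window, with right endpoint $v$. We maintain the following invariant:

> The open window of the color in position $r$ has length uniformly distributed on $[r]$.

Choose the initial windows so that this holds at $v=1$.

At step $v$, let $s$ be the position of $\chi(v)$. The color in position $r$ acts as follows.

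- If $r=s$, it closes its window.
- If $r<s$, it closes its window with probability $1/(r+1)$, using a fresh coin.
- If $r>s$, it closes its window exactly when the length is $r$.

A color that closes its window opens the new window $\{v+1\}$. Every other color extends its window to include $v+1$.

We check the invariant in each case. If $r=s$, the new position and the new length are both $1$. If $r<s$, the new position is $r+1$. The new length is $1$ with probability $1/(r+1)$, and it is each of $2,\dots,r+1$ with probability $\frac1r\cdot\frac r{r+1}$. If $r>s$, the position is unchanged and the lengths in $[r]$ are permuted cyclically.

Let $\Gamma_c$ consist of the windows closed by color $c$ that meet $[N]$. Lengths never exceed $k$, so every open window meeting $[N]$ is closed during the scan. This gives property 1. Color $c$ closes a window at every cut of $\Pi_c$, which gives property 2.

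For property 3, let $J$ have right endpoint $v$ and length $\ell\le k$. We compute the expected number of colors that close a window of length $\ell$ at step $v$. If $\ell>s$, only position $\ell$ contributes, and it contributes $1/\ell$. If $\ell\le s$, the positions $\ell,\dots,s$ contribute
$$
\sum_{r=\ell}^{s-1}\frac1{r(r+1)}+\frac1s=\frac1\ell .\qquad∎
$$

The list update is the classical move-to-front rule (see Sleator and Tarjan, 1985). When the colors repeat cyclically, the construction reduces to the Feller coupling for the cycle lengths of a random permutation (see Arratia et al., 1992).

We now define the *harmonic mechanism* $\mathcal H_\delta$. It draws $L=\lceil\xi/\delta\rceil$, with $\xi$ uniform on $(0,1]$, and publishes a uniformly random window of length $L$ containing $t$. Note that
$$
\Pr[L\le\ell]=\min\{1,\ell\delta\},\qquad \mathbb E[1/L]=h(\delta).
$$

**Theorem 1.** *Let $\mathcal T=\mathbb Z$ and $\Delta=1$.*

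*(a) The mechanism $\mathcal H_\delta$ is $(0,h(\delta))$-private. It simulates every $(0,\delta)$-private mechanism on every finite set.*

*(b) A $(0,\delta')$-private $(\delta,\rho)$-universal mechanism exists if and only if $\delta'\ge\rho\,h(\delta)$.*

*Proof.* On input $t$, each window $J\ni t$ is published with probability $\Pr[L=|J|]/|J|$. Therefore
$$
\|(\mathcal H_\delta)_s-(\mathcal H_\delta)_t\|=\mathbb E\min\{1,|s-t|/L\},\tag{2}
$$
which gives the privacy claim.

Let $\mathcal K$ be $(0,\delta)$-private. By translation, it suffices to simulate it on $[N]$.

*Step 1: reduction to intervals.* Let $u$ be the refinement of $\mathcal K$ on $[N]$. For an interval $I$, let $m(I)$ be the total weight of the sets $S$ that have $I$ as a maximal run of consecutive integers. Then $m$ is a set mechanism. It simulates $u$: given $I$, choose such a set $S$ with probability $u(S)/m(I)$. It remains to simulate $m$.

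*Step 2: reduction to partitions with disjoint cuts.* Consider the directed graph on $\{0,\dots,N\}$ with arcs $(i,j)$ for $i<j$. Put flow $m(\{i+1,\dots,j\})/\delta$ on the arc $(i,j)$.

By (1), the inflow and the outflow at an interior node $v$ both equal $\|\mathcal K_v-\mathcal K_{v+1}\|/\delta\le1$. The outflow from $0$ is $1/\delta\in[n,n+1]$.

The flows from $0$ to $N$ with value in $[n,n+1]$ and interior node capacities $1$ form a polytope with integer vertices. This is the integrality theorem for circulations with integer bounds (Hoffman and Kruskal, 1956), applied after splitting the interior nodes and adding a return arc.

Hence $m/\delta=\sum_a\lambda_af_a$ is a convex combination of integer flows with values $k_a\in\{n,n+1\}$. Since $\sum_a\lambda_ak_a=1/\delta$, the flows of value $n+1$ have total weight $1/\delta-n$.

Each $f_a$ is a sum of $k_a$ paths with disjoint interior nodes. These paths are $k_a$ partitions of $[N]$ into intervals, no two of which share a cut.

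*Step 3: the remap.* Apply Lemma 3 to each $f_a$. Choose a pair $(a,c)$, with $c\in[k_a]$, with probability $\delta\lambda_a$. These probabilities sum to one. Let $\Pi$ be the corresponding partition and $\Gamma$ its random family of windows. For intervals $I\subseteq[N]$ and windows $J$ meeting $[N]$,
$$
\Pr[I\in\Pi]=m(I),\qquad
\Pr[J\in\Gamma]=\frac{\delta}{|J|}\sum_{a:\,k_a\ge|J|}\lambda_a=\frac{\Pr[L=|J|]}{|J|}.
$$
So for each $t\in[N]$, the window of $\Gamma$ containing $t$ has law $(\mathcal H_\delta)_t$. The block of $\Pi$ containing $t$ has the law of $m$ on input $t$.

Given a published window $J$, sample $(\Pi,\Gamma)$ conditionally on $J\in\Gamma$, and output the block of $\Pi$ containing $J\cap[N]$. This rule does not use $t$. For $t\in J$, the event $J\in\Gamma$ says exactly that $J$ is the window of $\Gamma$ containing $t$. The output therefore has the law of $m$ on input $t$. This proves (a).

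*Sufficiency in (b).* Run $\mathcal H_\delta$ with probability $\rho$, and otherwise output a fixed symbol. This multiplies both the privacy parameter and every user's gain by $\rho$.

*Necessity in (b).* Let $u$ be the refinement on $[N]$ of a $(0,\delta')$-private $(\delta,\rho)$-universal mechanism.

Fix $\ell\ge1$. Consider the competitor that, with probability $\min\{1,\ell\delta\}$, publishes a uniformly random window of length $\ell$ containing $t$, and otherwise abstains. It is $(0,\delta)$-private. Lemma 2, applied to the sets of size at most $\ell$, gives
$$
\Pr[|S|\le\ell]\ \ge\ \Pr[|\Sigma|\le\ell]\ \ge\ \rho\min\{1,\ell\delta\}.\tag{3}
$$
Consequently,
$$
\frac1N\sum_Su(S)=\mathbb E\frac1{|S|}=\sum_{\ell\ge1}\frac{\Pr[|S|\le\ell]}{\ell(\ell+1)}\ \ge\ \rho\,\mathbb E\frac1L=\rho\,h(\delta).
$$
Grouping the sets by their least element and using (1) gives $\sum_Su(S)\le1+(N-1)\delta'$. Thus
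$$
\delta'\ge\rho\,h(\delta)-\frac1{N-1}.\tag{4}
$$
Letting $N\to\infty$ completes the proof. ∎

Inequality (4) uses only priors on $[N]$. So for a count with $N$ possible values, the price is within $1/(N-1)$ of $h(\delta)$.

Algorithm 1 implements $\mathcal H_\delta$ by adding noise that is independent of the query value.

> **Algorithm 1: The harmonic mechanism as additive noise**
>
> **Input:** $\delta$ and the query value $t\in\mathbb Z$.
> 1. Draw $\xi$ uniformly from $(0,1]$, and set $L=\lceil\xi/\delta\rceil$.
> 2. Draw $W$ uniformly from $\{0,\dots,L-1\}$.
> 3. Output $t+W+1/(L+1)$.

The fractional part of the output determines the length of the window, and the integer part is its right endpoint.

## 4 Applications

In this section we apply the tools of Section 3 to larger sensitivities and to real-valued queries.

The first two lower bounds use the same competitor. Color $\mathcal T$ with $\ell\ge2$ colors. With probability $\min\{1,(\ell-1)\delta\}$, name a uniformly random color other than the color of $t$. Otherwise abstain. This mechanism is $(0,\delta)$-private for any sensitivity.

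Apply Lemma 2 to the complements of the color classes. The refinement of any $\delta$-universal mechanism on any finite set then satisfies, for every coloring,
$$
\Pr[S\text{ misses some color}]\ge\min\{1,(\ell-1)\delta\}.\tag{5}
$$

**Theorem 2.** *Let $\mathcal T=\mathbb Z$, let $\Delta\ge2$ be an integer, and let $\delta\le\Delta^{-2}$. The price $\delta^*$ of $\delta$-universality satisfies*
$$
\frac{\Delta\delta}{320}\log_2\frac1{\Delta^2\delta}\ \le\ \delta^*\ \le\ \Delta\delta\ln\frac e{\Delta\delta}.
$$
*In particular, $\delta^*=\Theta(\Delta\delta\log(1/\delta))$ for $\delta\le\Delta^{-3}$.*

*Proof.* A mechanism that is $(0,\delta)$-private for sensitivity $\Delta$ is also $(0,\delta)$-private for sensitivity one. So $\mathcal H_\delta$ remains $\delta$-universal. By (2), its privacy parameter is at most $\int_0^1\min\{1,\Delta\delta/\xi\}\,d\xi$, which equals the upper bound.

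For the lower bound, refine a $(0,\delta')$-private $\delta$-universal mechanism on $[N]$. A *boundary pair* of $S$ is a pair $s\in S$, $t\in\mathbb Z\setminus S$ with $|s-t|\le\Delta$. Let $\Delta\,b(S)$ be the number of boundary pairs, and put $\beta(S)=b(S)/|S|$.

At most $2\Delta N$ ordered pairs within distance $\Delta$ have distinct entries in $[N]$. At most $2\Delta^2$ such pairs lead from $[N]$ to its complement. By (1),
$$
\mathbb E\,\beta(S)\le2\delta'+2\Delta/N.\tag{6}
$$

*A local estimate.* Let $Q$ be $\mathbb Z$ or an interval of at least $\Delta$ integers, and put
$$
m_Q=\min\{|Q\cap S|,\ |Q\setminus S|,\ \Delta\}.
$$
We claim that $Q$ contains at least $\Delta m_Q/5$ boundary pairs.

Slide a window of length $\Delta$ through $Q$. The number of points of $S$ in it changes by at most one per step. If this number ever equals $\lfloor\Delta/2\rfloor$, that window contains $\lfloor\Delta/2\rfloor\lceil\Delta/2\rceil\ge\Delta^2/5$ boundary pairs. If it is always smaller, every point of $Q\cap S$ lies in at least $\Delta/2$ boundary pairs within $Q$. If it is always larger, every point of $Q\setminus S$ does. This proves the claim.

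For any partition of $\mathbb Z$ into such sets $Q$, we obtain
$$
\sum_Qm_Q\le5b(S).\tag{7}
$$

*Random colorings.* Fix an integer $\ell\ge\Delta^2$, and partition $\mathbb Z$ into blocks of $\ell$ consecutive integers. Color each block by an independent uniformly random bijection onto $[\ell]$. For fixed $S$, let $p_\ell(S)$ be the probability that $S$ misses a color. We show that
$$
p_\ell(S)\le\min\{1,y_\ell^2\},\qquad y_\ell=20\beta(S)\ell/\Delta.\tag{8}
$$

We may assume $y_\ell<1$, that is, $5b(S)<\Delta|S|/(4\ell)$. Taking $Q=\mathbb Z$ in (7) gives $\min\{|S|,\Delta\}<\Delta|S|/(4\ell)$, and hence $|S|>4\ell$.

Call a block *full* if $m_Q=|Q\setminus S|$. Every other block satisfies $|Q\cap S|\le(\ell/\Delta)m_Q$. By (7), those other blocks contain fewer than $|S|/4$ points of $S$ in total. So there are more than $3|S|/(4\ell)>3$ full blocks.

The full blocks contain at most $5b(S)$ points outside $S$ in total. Choose the two with the fewest such points, say $h_1$ and $h_2$. Then
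$$
\frac{h_1+h_2}2\le\frac{20\beta(S)\ell}3=\frac{y_\ell\Delta}3 .
$$
A missed color must fall outside $S$ in both blocks. A union bound over the colors gives $p_\ell(S)\le h_1h_2/\ell\le y_\ell^2$, which proves (8).

*Summing over scales.* Let $\ell$ range over the numbers $2^j\Delta^2\le1/\delta$ with $j\ge0$. There are at least $\log_2(1/(\Delta^2\delta))$ of them. Since $y_\ell$ doubles at each step, (8) gives
$$
\sum_\ell\frac\Delta\ell\,p_\ell(S)\le20\beta(S)\sum_\ell\min\{y_\ell,1/y_\ell\}\le80\beta(S).
$$
Averaging (5) over the colorings gives $\mathbb E\,p_\ell(S)\ge\ell\delta/2$. Take expectations in the last display, apply (6), and let $N\to\infty$. ∎

Theorem 2 does not determine the leading constant, nor the order of the price for all larger $\delta$. The next result shows that the price tends to one as $\Delta\delta\to\infty$.

**Theorem 3.** *Let $\mathcal U$ be $(0,\delta')$-private and $\delta$-universal. If $\mathcal T=\mathbb Z$ and $\Delta$ is a positive integer, then $\delta'\ge1-1/(\Delta\delta)$. If $\mathcal T=\mathbb R$, then $\delta'\ge1$.*

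*Proof.* Refine $\mathcal U$ on a set of $N\ge2$ points with diameter at most $\Delta$. Take $\ell=\lceil1/\delta\rceil+1$. By (5), every set of positive weight misses a color under every coloring. Such a set has at most $\ell-1$ points.

Averaging (1) over ordered pairs of distinct points gives
$$
\delta'\ge\mathbb E\,\frac{N-|S|}{N-1}\ge1-\frac{\ell-2}{N-1}\ge1-\frac1{(N-1)\delta}.
$$
Take $N=\Delta+1$ for $\mathbb Z$, and let $N\to\infty$ for $\mathbb R$. ∎

For real-valued queries we therefore restrict the users. Suppose $\delta<1/2$. Let $\mathcal F_\delta$ publish $(B,\,t+BU)$, where $B\in\{0,1\}$ and $U$ are independent, and
$$
\Pr[B=0]=\delta,\qquad U\sim\mathrm{Unif}[-w/2,w/2],\qquad w=\Delta(1-\delta)/\delta .
$$
The noise $BU$ is the distribution $\mathcal P_\alpha$ of Geng et al. (2019) at privacy level $2\delta$, with $\alpha=\delta$. Publishing $B$ does not change this level. Indeed, two inputs at distance $d\in(0,\Delta]$ give total variation $\delta+(1-\delta)d/w\le2\delta$.

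**Theorem 4.** *Let $\mathcal T=\mathbb R$. The price of $\delta$-universality for monotone users is exactly $\min\{2\delta,1\}$.*

*Moreover, suppose that $\delta<1/2$ and that $\mathcal K$ is $(0,\delta)$-private with real outputs. Then one remap of $\mathcal F_\delta$ has expected cost at most that of $\mathcal K$, simultaneously for all inputs and all monotone costs.*

*Proof.* Rescale so that $\Delta=1$.

*Upper bound.* For $\delta\ge1/2$, publish $t$. For $\delta<1/2$, it suffices to prove the second assertion, because remapping a competitor preserves its privacy.

Let $F_t$ be the distribution function of $\mathcal K_t$. For $s<t$, chaining $\lceil t-s\rceil$ privacy constraints gives
$$
F_s(x)\le F_t(x)+\delta(t-s+1).\tag{9}
$$
Define
$$
c(x)=\inf_{t>x}\big(t+F_t(x)/\delta\big).
$$
This function is nondecreasing, and $x\le c(x)\le x+1/\delta$. By its definition and (9),
$$
c(x)\le t+\frac{F_t(x)}\delta\quad(x<t),\qquad
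c(x)\ge t-1+\frac{F_t(x)}\delta\quad(x\ge t).
$$

If $B=0$, the remap outputs $\hat t=t$. If $B=1$, it adds $w/2$ to the published value, obtaining $Y$ uniform on $[t,t+w]$. It then outputs
$$
\hat t=\inf\{x:c(x)\ge Y\}.
$$
For $x<t$,
$$
\Pr[\hat t<x]\le(1-\delta)\Pr[Y\le c(x)]\le\delta\,(c(x)-t)_+\le F_t(x).
$$
Right-continuity of $F_t$ gives the same bound for $\Pr[\hat t\le x]$. For $x\ge t$, using $\delta(w+1)=1$,
$$
\Pr[\hat t>x]\le(1-\delta)\Pr[Y>c(x)]\le\delta\,(t+w-c(x))_+\le1-F_t(x).
$$

Thus $(\hat t-t)_+$ and $(t-\hat t)_+$ are stochastically no larger than their counterparts under $\mathcal K_t$. A monotone cost is a sum of nondecreasing functions of these two quantities. The assertion follows.

*Lower bound.* Let $\mathcal U$ be $(0,\delta')$-private and $\delta$-universal for monotone users. Put $\gamma=\min\{2\delta,1\}$.

A user with the uniform prior on $\{s,t\}$ and the $\ell^1$ cost has gain $\frac12|t-s|\,\|\mathcal K_s-\mathcal K_t\|$ from any mechanism $\mathcal K$. Suppose $t-s>1$. Consider the competitor that outputs a bit with mean $0$ on $(-\infty,s]$, mean $\gamma/2$ on $(s,t)$, and mean $\gamma$ on $[t,\infty)$. It is $(0,\delta)$-private. Hence
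$$
\|\mathcal U_s-\mathcal U_t\|\ge\gamma\qquad\text{whenever }t-s>1 .
$$

Refine $\mathcal U$ on the points $x_i=i/m$ and $y_i=1+i/m$, for $i\in[m]$. Define unit vectors
$$
a_i=\big(\sqrt{u(S)}\,\mathbf 1[x_i\in S]\big)_S,\qquad b_i=\big(\sqrt{u(S)}\,\mathbf 1[y_i\in S]\big)_S .
$$
By (1), $\langle a_i,b_j\rangle=1-\|\mathcal U_{x_i}-\mathcal U_{y_j}\|$. For $i>j$ we therefore have $\langle a_i,b_j\rangle\ge1-\delta'$ and $\langle a_j,b_i\rangle\le1-\gamma$.

Hilbert's inequality states that $\big|\sum_{i\ne j}v_iv'_j/(i-j)\big|\le\pi\|v\|_2\|v'\|_2$ for real sequences $v,v'$ (Hardy et al., 1952). Apply it in each coordinate and then use Cauchy–Schwarz. Since $\sum_{i>j}1/(i-j)=m(H_m-1)$, we get
$$
(\gamma-\delta')\,m(H_m-1)\ \le\ \sum_{i>j}\frac{\langle a_i,b_j\rangle-\langle a_j,b_i\rangle}{i-j}\ \le\ \pi m .
$$
Letting $m\to\infty$ gives $\delta'\ge\gamma$. ∎

The last step is the classical argument for triangular truncation (Kwapień and Pełczyński, 1970).

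For $\mathcal T=\mathbb Z$ and $\Delta=1$, the term $+1$ in (9) disappears. The same proof, with no mass at the origin and $w=1/\delta$, shows that uniform noise serves all monotone users at level $\delta$. This parallels Ghosh et al. (2009) and the optimal tests of Awan and Slavković (2018). The harmonic factor in Theorem 1 is therefore the cost of serving general users.

## 5 Comparison to Monotone Noise

In this section we compare the harmonic mechanism with the class of noise distributions considered by Geng et al. (2019). A distribution in this class has a mass $\alpha\ge0$ at the origin, together with an even density that is nonincreasing on $(0,\infty)$. The mechanism publishes the query value plus the noise.

**Theorem 5.** *Let $\mathcal T=\mathbb Z$, $\Delta=1$ and $\delta'<1$. If adding symmetric monotone noise is $(0,\delta')$-private and $\delta$-universal, then the noise is bounded and*
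$$
\delta'\ge2\sqrt\delta-3\delta .
$$

*Proof.* Applying the privacy constraint to a half-line shows that $[-\frac12,\frac12)$ has noise probability at most $\delta'$. In particular, $\alpha<1$.

Let $w\le\infty$ be the length of the interval on which the density is positive. Then $w>1$, and monotonicity gives
$$
\delta'\ge\alpha+(1-\alpha)/w.\tag{10}
$$

Fix a positive integer $\ell\le w-1$, and take $T=[N]$. If the noise is nonzero and $\ell<t\le N-\ell$, then almost surely at least $\ell+1$ inputs in $T$ are consistent with the output. Hence
$$
\Pr[|\Sigma|\le\ell]\le\alpha+2\ell/N .
$$
Combining this with (3) and letting $N\to\infty$ gives $\alpha\ge\min\{1,\ell\delta\}$.

Since $\alpha<1$, it follows that $w<\infty$ and $\alpha\ge(w-2)\delta$. The latter inequality is trivial when $w<2$. Substituting into (10),
$$
\delta'\ge(w-2)\delta\Big(1-\frac1w\Big)+\frac1w\ge w\delta+\frac1w-3\delta\ge2\sqrt\delta-3\delta .\qquad∎
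$$

In particular, Gaussian and Laplace noise are not $\delta$-universal at any scale. Table 1 shows the gap between the harmonic mechanism and the entire monotone class.

**Table 1.** Privacy level needed for $\delta$-universality, with range $\mathbb Z$ and sensitivity one.

| $\delta$ | Harmonic mechanism (optimal) | Symmetric monotone noise (lower bound) |
|---|---|---|
| $10^{-2}$ | $5.19\times10^{-2}$ | $1.70\times10^{-1}$ |
| $10^{-4}$ | $9.79\times10^{-4}$ | $1.97\times10^{-2}$ |
| $10^{-6}$ | $1.44\times10^{-5}$ | $1.99\times10^{-3}$ |
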